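# Minimum Driver Sets of Random Multiplex Networks with Any Number of Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

A multiplex network is cheapest to control when the minimum driver sets of its layers overlap as much as possible. In the matching model of structural controllability, the smallest union of these sets is computable in polynomial time for two layers and is NP-hard to find for three. We solve this problem on independent directed Erdős–Rényi layers, for every fixed number $L\ge2$ of layers and all constant positive mean degrees. An exact reduction, *cross-layer peeling*, leaves a number of undecided nodes that is bounded in probability. A minimum union is therefore found in polynomial time with probability tending to one. We determine its limiting density and prove that it is real-analytic in the mean degrees. In particular, the discontinuity predicted for Poisson duplexes at mean degree $3.2223\ldots$ does not occur in the optimal driver density. The density formula and asymptotic optimality of peeling also hold for independent layers whose in- and out-degrees share a negative binomial law. They extend to any randomly aligned layers whose single-layer matching profiles meet explicit regularity and monotonicity conditions.

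## 1 Introduction

Cells, brains and social groups are held together by several kinds of interaction at once. To steer such a system one must choose the entities that receive external inputs, and each chosen entity has a cost. The basic questions are how many are needed and how to find them.

For one layer both questions are well understood. Building on Lin's structural controllability [2], Liu, Slotine and Barabási [3] identified a **Minimum Driver Set (MDS)** with the nodes missed by a maximum matching. They also computed its density on random networks. The rigorous theory begins with the leaf removal algorithm of Karp and Sipser [4], which leaves a macroscopic core once the mean degree exceeds $e$ [5]. Bordenave, Lelarge and Salez [6] determined the matching number for general degree distributions, and Ameen, Sentenac and Yu [7] treated two-type block models.

For several layers, Menichetti, Dall'Asta and Bianconi [8] required each node to be a driver in all layers or in none. They studied duplexes with the non-rigorous cavity method. For two Poisson layers they predicted a hybrid transition, with a jump in the driver density at mean degree $3.2223\ldots$. Other work concerns layers with different timescales [9], dominating sets [10] and feedback vertex sets [11].

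Zheng and Zhang [1] formulated the **Minimum Union Driver Set (MinUDS)** problem, which asks for one MDS per layer with the smallest possible union. They solved it for two layers by cross-layer augmenting paths, measured the savings on random and empirical duplexes, and left more layers as an open direction.

The step from two layers to three is substantial. The duplex problem is an instance of matroid intersection [12], while three layers can encode three-dimensional matching [13]. Randomness does not obviously help. For the related problem of random set packing, the generalized Karp–Sipser analysis of Lucibello and Ricci-Tersenghi [14] gives the optimum only under a stability condition on the degrees. We show that Erdős–Rényi multiplexes need no such restriction.

There are three contributions. Throughout, $L\ge2$ is fixed and the number $N$ of nodes tends to infinity.

- **An exact polynomial-time solution on Erdős–Rényi multiplexes.** For independent layers with any constant mean degrees $c_1,\dots,c_L>0$, peeling leaves a core whose size is bounded in probability. Searching the core gives a certified optimum with probability tending to one (Theorem 3).

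- **The optimal driver density.** For the same networks, the MinUDS has limiting density
$$
n_U=1-\prod_\ell(1-p_\ell)-\sum_\ell\bigl(1-(1+u_\ell)e^{-u_\ell}\bigr),\tag{1}
$$
where $p_\ell=\exp(-c_\ell e^{-u_\ell})$ and $u_\ell=c_\ell p_\ell\prod_{j\ne\ell}(1-p_j)$. Theorem 2 specifies the relevant solution, proves that $n_U$ is real-analytic, and extends the result to negative binomial layers.

- **A single-layer criterion for general layers.** For randomly aligned layers that each have a profile $\varphi_\ell$ in the sense of Definition 2, peeling is asymptotically optimal whenever every $(1-s)\varphi_\ell(s)$ is strictly decreasing (Theorem 1). This condition does not involve $L$ and does not assume tree-like layers.

Our reduction rules are matroid versions of those in [4], [14]. Their analysis follows the idea of density evolution with extrinsic information curves from coding theory [15]. The proof of Theorem 3 also uses the identifiability process of Darling and Norris [16].

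## 2 Preliminaries and Problem Definition

### 2.1 Foundational Concepts

Let $G$ be a directed graph, with self-edges allowed. Its bipartite representation has a *tail* $v^+$ and a *head* $v^-$ for each node $v$, and an edge $u^+v^-$ for each edge $u\to v$. An MDS is the set of nodes whose heads are missed by some maximum matching. As in [1], [8], we use this matching criterion alone and do not separately impose accessibility from the inputs.

A node set is *independent* if some matching covers its heads. These sets form a transversal matroid $M$ with rank function $\operatorname{rk}$, and the MDSs are the complements of its bases.

We use standard matroid terminology [17]. A *loop* is a dependent singleton, so the loops of $M$ are the *sources* of $G$, the nodes of in-degree zero. A *coloop* lies in no circuit. Two distinct elements belong to the same *component* if some circuit contains both. Loops and coloops keep their status in minors, and contraction creates no new coloops. Every component of a minor lies within a component of the original matroid.

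Error terms $o(N)$ are meant in probability, and "whp" means with probability tending to one.

### 2.2 Problem Formulation: Union Minimization over $L$ Layers

**Problem 1 (MinUDS).** Given directed graphs $G_1,\dots,G_L$ on a common set $V$ of $N$ nodes, choose an MDS $D_\ell$ of each so that $|D_1\cup\dots\cup D_L|$ is minimum. Denote the minimum by $N_U$.

Let $M_\ell$ be the matroid of $G_\ell$. Let $\nu$ be the largest size of a set that is independent in every $M_\ell$.

**Proposition 1 (Equivalence and Hardness).** *We have $N_U=N-\nu$. Problem 1 is NP-hard for every fixed $L\ge3$.*

*Proof.* The complement of a union of MDSs is independent in every layer. Conversely, a common independent set extends to a basis of each $M_\ell$, and the resulting MDSs all avoid it.

For hardness, let the nodes be the triples of an instance of three-dimensional matching. In layer $\ell\le3$, group the triples by their $\ell$th coordinate and let one node of each group point to the whole group. The common independent sets are then the three-dimensional matchings. Further layers may repeat the first. ∎

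The identity $N_U=N-\nu$ also shows that the objective of [8], which counts both replicas of each driver, equals $2N_U$.

### 2.3 Random Multiplexes and Layer Profiles

**Definition 1 (Random Alignment).** Let layer $\ell$ be given on its own $N$-element set $E_\ell$. The layers are *randomly aligned* if they are placed on $V$ by uniform bijections $\pi_\ell:E_\ell\to V$ that are independent of one another and of the layers.

An *Erdős–Rényi (ER) layer* of mean degree $c$ contains each of the $N^2$ possible edges independently with probability $c/N$. Independent ER layers may be regarded as randomly aligned. Forbidding self-edges conditions on an event whose probability is bounded away from zero, so it changes none of our conclusions.

**Definition 2 (Profile).** Give the elements of a layer independent uniform labels in $(0,1)$, and let $S(s)$ be the set with labels at most $s$. A sequence of deterministic or random layers has *profile* $\varphi$ if:

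1. $\varphi:[0,1)\to(0,1)$ is continuous and strictly increasing;
2. the fraction of sources tends in probability to $\varphi(0)$;
3. for every $s<1$,
$$
\frac{\operatorname{rk}S(s)}N\longrightarrow f(s):=\int_0^s\bigl(1-\varphi(\sigma)\bigr)\,d\sigma\quad\text{in probability.}
$$

A profile has a direct control interpretation. Actuate a random fraction $1-s$ of the nodes of one layer, and count the additional drivers still needed. By Lemma 5 below, $(1-s)\varphi(s)$ is the density of *indispensable* actuators, those whose removal increases this count.

## 3 The Cross-Layer Peeling Framework

### 3.1 Algorithm Description

Peeling maintains, for each layer, a set $A_\ell\subseteq V$ of *active* nodes and a matroid $\mathcal N_\ell$ on $A_\ell$. Initially $A_\ell=V$ and $\mathcal N_\ell=M_\ell$. The *residual problem* asks for a largest $I\subseteq\bigcup_\ell A_\ell$ such that each $I\cap A_\ell$ is independent in $\mathcal N_\ell$. Accepted nodes will not be drivers.

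Round $t=0,1,2,\dots$ has two steps.

1. In every layer, remove the loops of $\mathcal N_\ell$ and, if $t\ge1$, its coloops. *Reject* each node that was a loop in some layer. *Accept* each other node that has now left all the sets $A_\ell$.
2. Delete the rejected nodes from all layers. Let $X_\ell$ be the set of nodes now active in layer $\ell$ only. Accept a basis of $X_\ell$ in $\mathcal N_\ell$, reject the rest of $X_\ell$, and contract $X_\ell$.

The algorithm stops when a round $t\ge1$ changes nothing. The nodes that are still active form the *core*. There are $O(N)$ rounds, and every rank query reduces to maximum matching computations, so the running time is polynomial.

**Lemma 1 (Peeling Is Exact).** *After every round, the accepted nodes together with any solution of the residual problem form a common independent set. If the residual solution is optimal, this set has size $\nu$.*

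*Proof.* A loop belongs to no solution. A coloop of $\mathcal N_\ell$ can be added to any independent set of that matroid, so layer $\ell$ imposes no constraint on it. A node with no remaining constraint belongs to every optimum. This justifies step 1 and the deletions.

Let $Y$ be the chosen basis of $X_\ell$, and let $I$ be a residual solution. Extend $Y$ to a basis $Y'$ of $Y\cup(I\cap A_\ell)$. Then $|Y'|\ge|I\cap A_\ell|$ and $Y'\cap X_\ell=Y$. Replace $I\cap A_\ell$ by $Y'$. In the other layers this only removes nodes, so feasibility is preserved. Hence some optimum meets $X_\ell$ exactly in $Y$. The solutions with this property are described by $\mathcal N_\ell/X_\ell$. ∎

### 3.2 Evolution under Random Alignment

Suppose that the layers have profiles $\varphi_\ell$, and adopt the convention $\varphi_\ell(1)=1$. Starting from $a^0_\ell=0$ and $b^0_\ell=1$, define
$$
\begin{aligned}
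p^t_\ell&=\varphi_\ell(a^t_\ell),& q^t_\ell&=\varphi_\ell(b^t_\ell),\\
a^{t+1}_\ell&=\prod_{j\ne\ell}(1-q^t_j),\qquad& b^{t+1}_\ell&=\prod_{j\ne\ell}(1-p^t_j).
\end{aligned}\tag{2}
$$
Superscripts denote rounds. Set $p^{-1}_\ell=0$, $q^{-1}_\ell=1$ and $\Theta^t=\prod_\ell(1-q^t_\ell)$.

By induction, $a^t_\ell$ is nondecreasing in $t$, $b^t_\ell$ is nonincreasing, and $a^t_\ell<b^t_\ell$. Since $\varphi_j(0)>0$, we have $b^t_\ell<1$ for $t\ge1$. We say that (2) *closes* if $b^t_\ell-a^t_\ell\to0$ for every $\ell$.

The following model explains these quantities. Take independent uniform variables $W_1,\dots,W_L$ in $(0,1)$. Given thresholds $(p,q)$, call the index $\ell$ *low* if $W_\ell\le p_\ell$, *high* if $W_\ell>q_\ell$, and *open* otherwise. These states stand for a node being a loop, a coloop or undecided in layer $\ell$.

The *history* of a run records the layers and every removal from a layer. For each removal it records the round, the kind (loop, coloop, deletion or contraction), the removed subset of $E_\ell$ and the corresponding subset of $V$. It does not record how these two subsets are paired. Finally, write
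$$M[a,b]=(M|S(b))/S(a).$$

**Lemma 2 (Evolution).** *For randomly aligned layers with profiles, the following hold at the start of each fixed round $t$.*

1. *Given the history, the $\pi_\ell$ restrict to independent uniform bijections from the remaining elements of $E_\ell$ onto $A_\ell$.*
2. *The run can be coupled with the labels so that $\mathcal N_\ell$ is $M_\ell[\alpha_\ell,\beta_\ell]$ with some loops and coloops removed, where $(\alpha_\ell,\beta_\ell)\to(a^t_\ell,b^t_\ell)$ in probability. Moreover,*
$$|A_\ell|=N(b^t_\ell-a^t_\ell)(q^{t-1}_\ell-p^{t-1}_\ell)+o(N).$$
3. *Every active node is active in at least two layers. For $|J|\ge2$, the number active in exactly the layers of $J$ is*
$$N\prod_{\ell\in J}(q^{t-1}_\ell-p^{t-1}_\ell)\prod_{\ell\notin J}(1-q^{t-1}_\ell)+o(N).$$
4. *The number of accepted nodes is*
$$N\Bigl(\sum_\ell f_\ell(a^t_\ell)-(L-1)\Theta^{t-1}\Bigr)+o(N).$$

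The proof is in Appendix A.2.

### 3.3 Convergence and Asymptotic Optimality

**Theorem 1 (General Layers).** *Consider $L\ge2$ randomly aligned layers with profiles $\varphi_\ell$.*

*(i) Suppose that (2) closes. Then its limit is the unique solution in $[0,1)^L$ of*
$$
s_\ell=\prod_{j\ne\ell}(1-p_j),\qquad p_j=\varphi_j(s_j).\tag{3}
$$
*Peeling accepts $\nu-o(N)$ nodes, and in probability*
$$
\frac{N_U}N\longrightarrow n_U=1-\sum_\ell f_\ell(s_\ell)+(L-1)\prod_\ell(1-p_\ell).\tag{4}
$$

*(ii) If every function $(1-s)\varphi_\ell(s)$ is strictly decreasing on $[0,1)$, then (2) closes.*

*Proof.* (i) The limit solves (3) by continuity. By induction, every solution of (3) lies between $a^t$ and $b^t$, which gives uniqueness.

By Lemma 1, $\nu$ exceeds the number of accepted nodes by at most the number of active nodes. At the start of round $t$, the latter is at most $N\sum_\ell(b^t_\ell-a^t_\ell)+o(N)$. Apply Lemma 2(4), let $N\to\infty$, and then let $t\to\infty$.

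(ii) Let $a,b,p,q$ be the limits in (2). The hypothesis gives $(1-b_\ell)q_\ell\le(1-a_\ell)p_\ell$, that is,
$$
q_\ell-p_\ell\le b_\ell q_\ell-a_\ell p_\ell.\tag{5}
$$
The inequality is strict if $a_\ell<b_\ell$. In the model with thresholds $(p,q)$, the right side of (5) equals
$$
\mathbb P(\ell\text{ is open and no index is low})+\mathbb P(\ell\text{ is the only low index and some index is open}).
$$
Sum the indicators of these events over $\ell$. If no index is low, the sum is the number of open indices. If exactly one is low, the sum is one when some index is open and zero otherwise. If two or more are low, it is zero.

Thus the sum never exceeds the number of open indices. Taking expectations gives
$$
\sum_\ell(b_\ell q_\ell-a_\ell p_\ell)\le\sum_\ell(q_\ell-p_\ell).
$$
Every inequality (5) is therefore an equality, and $a=b$. ∎

## 4 Results on Random Networks

### 4.1 Profiles of Poisson and Negative Binomial Layers

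For $c>0$ and $r\in(0,\infty]$, put
$$
\Lambda(z)=(1+cz/r)^{-r},\qquad g(z)=(1+cz/r)^{-r-1}.
$$
Both are read as $e^{-cz}$ when $r=\infty$, and always $\Lambda'=-cg$. The generating function $y\mapsto\Lambda(1-y)$ defines the negative binomial law of mean $c$ and shape $r$. It is geometric for $r=1$ and Poisson for $r=\infty$.

A *$(c,r)$-layer* is a directed configuration model whose empirical in-degree and out-degree distributions both converge to this law, with converging means. We also count an ER layer as a $(c,\infty)$-layer.

We use the following result [6, Theorem 3]. Suppose that bipartite graphs converge locally to the unimodular two-level Galton–Watson tree with degree generating functions $\psi_1,\psi_2$ and finite means. Then the fraction of the first side covered by a maximum matching tends to
$$
1-\max_{0\le y\le1}\Bigl\{\psi_1\Bigl(1-\frac{\psi_2'(1-y)}{\psi_2'(1)}\Bigr)-\frac{\psi_1'(1)}{\psi_2'(1)}\bigl(1-\psi_2(1-y)-y\psi_2'(1-y)\bigr)\Bigr\}.\tag{6}
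$$

**Lemma 3 (Profiles).** *Let $x(s)$ be the smallest nonnegative solution of $x=s\,g(g(x))$. A $(c,r)$-layer has profile $\varphi(s)=\Lambda(g(x(s)))$, and*
$$
f(s)=s\bigl(1-\varphi(s)\bigr)+1-\Lambda(x(s))-c\,x(s)\,g(x(s)).\tag{7}
$$
*For $0\le s<1$, the function $x(s)$ is analytic in $(s,c)$, and*
$$
(g\circ g)'(x(s))<1,\qquad 0<(1-s)\varphi'(s)<\varphi(s).\tag{8}
$$

*Proof.* For $s>0$, the bipartite graph between the heads of $S(s)$ and all tails converges locally in probability to the tree with $\psi_1(y)=\Lambda(1-y)$ and $\psi_2(y)=\Lambda(s(1-y))$; see [18]. Substituting $x=sy$ in (6) gives $\operatorname{rk}S(s)/N\to\min_{0\le x\le s}F_s(x)$, where
$$
\begin{aligned}
F_s(x)&=s\bigl(1-\Lambda(g(x))\bigr)+1-\Lambda(x)-cxg(x),\\
F_s'(x)&=c\,|g'(x)|\,\bigl(x-s\,g(g(x))\bigr).
\end{aligned}
$$
Since $F_s'>0$ for $x>s$, we may minimize over $[0,1]$.

*The slope of $g\circ g$.* Put $\kappa=(g\circ g)'$ and $\vartheta=1/(r+1)$. From $-g'=\frac{c}{1-\vartheta}\,g^{1+\vartheta}$ we obtain
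$$
\kappa(x)=\frac{c^2}{(1-\vartheta)^2}\bigl(zg(z)\bigr)^{1+\vartheta},\qquad z=g(x).
$$
The function $zg(z)$ increases strictly up to $z=1/c$ and then decreases strictly. So $\kappa$ is strictly unimodal. Using $g(1/c)^\vartheta=1-\vartheta$, we also get
$$\kappa\le\bigl(c\,g(1/c)\bigr)^{1-\vartheta}.$$

Let $x_0$ be the fixed point of $g$, and let $x_*\le x_0$ be the smallest fixed point of $g\circ g$. We claim that $\kappa<1$ on $[0,x_*)$. If $x_0<1/c$, then $g(1/c)<1/c$, so $\kappa<1$ everywhere. Otherwise $g\ge x_0\ge1/c$ on $[0,x_*]$, so $\kappa$ increases strictly there. In that case the claim follows from $\kappa(x_*)\le1$, which holds because $g(g(x))>x$ for $x<x_*$.

*The minimizer.* By unimodality, $g\circ g$ has at most three fixed points. If it has three, the middle one is a local maximum of $F_1$. The endpoints $0$ and $1$ do not minimize $F_1$, so the minimum is attained at the smallest or the largest fixed point.

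The map $g$ exchanges these two points. At any fixed point $x$, with $z=g(x)$,
$$F_1(x)=2-\Lambda(x)-\Lambda(z)-cxz,$$
which is symmetric in $x$ and $z$. Hence $x_*$ minimizes $F_1$.

For $s<1$, the difference $F_s-F_1=-(1-s)(1-\Lambda\circ g)$ is strictly increasing. So $F_s$ is minimized in $[0,x_*]$. On this interval $x-s\,g(g(x))$ has derivative $1-s\kappa>0$ and a unique zero, namely $x(s)<x_*$. This zero is the minimizer, which proves (7) and the first part of (8).

Any nonnegative solution $x$ with $\kappa<1$ on $[0,x]$ is the smallest one, and this condition is open. The implicit function theorem therefore gives analyticity.

*The profile.* Differentiating the minimum value gives $f'=1-\varphi$. Also $f(0)=0$, and $\varphi(0)=\Lambda(1)$ is the limiting fraction of sources. With $x=x(s)$ and $z=g(x)$,
$$
0<\varphi'(s)=\frac{c\,g(z)^2|g'(x)|}{1-s\kappa(x)}\le\frac{\varphi(s)\,\kappa(x)}{1-s\kappa(x)}<\frac{\varphi(s)}{1-s}.
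$$
The middle inequality uses $\Lambda|g'|=c(1+1/r)g^2$, and the last uses $\kappa(x)<1$. ∎

### 4.2 The Optimal Driver Density

By (8), Theorem 1(ii) applies to $(c,r)$-layers. At the solution of (3), define
$$
\eta_\ell=\frac{s_\ell\,\varphi_\ell'(s_\ell)}{1-p_\ell},\qquad B_{\ell j}=\eta_j\mathbf 1_{\{j\ne\ell\}}.
$$

**Lemma 4 (Stability).** *For any $(c_\ell,r_\ell)$-layers, the matrix $B$ has spectral radius less than one.*

*Proof.* By (8),
$$
\frac{\eta_\ell}{1+\eta_\ell}<\frac{s_\ell p_\ell}{s_\ell p_\ell+(1-s_\ell)(1-p_\ell)}.
$$
Consider independent events with probabilities $p_1,\dots,p_L$. Then $s_jp_j$ is the probability that only the $j$th occurs. The quantity $(1-s_\ell)(1-p_\ell)$ is the probability that the $\ell$th fails and some other occurs, so it is at least $\sum_{j\ne\ell}s_jp_j$.

The denominator above is thus at least $\sum_js_jp_j$, and therefore $\sum_\ell\eta_\ell/(1+\eta_\ell)<1$. It follows that the positive vector $w_\ell=1/(1+\eta_\ell)$ satisfies $(Bw)_\ell<w_\ell$ for every $\ell$. ∎

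**Theorem 2 (Driver Density).** *Consider $L\ge2$ randomly aligned $(c_\ell,r_\ell)$-layers, with any fixed $c_\ell>0$ and $r_\ell\in(0,\infty]$. There is a unique $s\in[0,1)^L$ such that*
$$
s_\ell=\prod_{j\ne\ell}(1-p_j),\qquad p_\ell=\Lambda_\ell(g_\ell(x_\ell)),
$$
*where $x_\ell$ is the smallest nonnegative solution of $x=s_\ell\,g_\ell(g_\ell(x))$. Peeling accepts $\nu-o(N)$ nodes, and $N_U/N$ converges in probability to*
$$
n_U=1-\prod_\ell(1-p_\ell)-\sum_\ell\bigl(1-\Lambda_\ell(x_\ell)-c_\ell x_\ell g_\ell(x_\ell)\bigr).\tag{9}
$$
*For fixed shapes, $n_U$ is real-analytic in $(c_1,\dots,c_L)\in(0,\infty)^L$.*

*Proof.* Apply Theorem 1 and Lemma 3. Substituting (7) into (4), and using $s_\ell(1-p_\ell)=\prod_j(1-p_j)$, gives (9).

For analyticity, write (3) as
$$\log s_\ell-\sum_{j\ne\ell}\log\bigl(1-\varphi_j(s_j)\bigr)=0.$$
Its Jacobian with respect to $(\log s_j)$ is $I+B$, which is invertible by Lemma 4. The implicit function theorem and uniqueness complete the proof. ∎

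For ER layers, (9) becomes (1) with $u_\ell=c_\ell x_\ell$. For example, three layers of mean degree $2$ give $p_\ell\approx0.2157$, $u_\ell\approx0.2654$ and $n_U\approx0.429$. One such layer needs a driver fraction of about $0.216$. Choosing the three MDSs without regard to the alignment would therefore give a union of density about $0.518$.

### 4.3 Exact Optimality on Erdős–Rényi Multiplexes

Theorem 2 leaves $o(N)$ nodes undecided, which could still be far too many for exhaustive search. For ER layers the core is much smaller.

**Theorem 3 (Bounded Core).** *For $L\ge2$ independent ER layers with any fixed positive mean degrees,*
$$
\lim_{R\to\infty}\ \limsup_{N\to\infty}\ \mathbb P\bigl(|\mathrm{core}|>R\bigr)=0.
$$
*Consequently, there is a deterministic polynomial-time algorithm that, on every input, either returns an optimal solution of Problem 1 or reports failure. On these networks it succeeds whp.*

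The algorithm peels and reports failure if more than $\log_2N$ nodes remain. Otherwise it tests every subset of the core and extends the resulting common independent set to a basis in each layer. Its correctness follows from Lemma 1 and Proposition 1. The bound on the core is proved in Appendix A.4.

## 5 Discussion

### 5.1 Summary of Contributions and Positioning

The algorithm of [1] solves every duplex. Proposition 1 rules out a polynomial-time extension to every three-layer network unless $\mathrm P=\mathrm{NP}$. Theorem 3 shows that this obstruction is absent from typical ER multiplexes, for every fixed number of layers and all constant mean degrees.

Theorem 2 also settles the behaviour of the objective studied in [8]. For Poisson duplexes, the optimal driver density has no singularity of any order, at $3.2223\ldots$ or elsewhere. The bifurcation of the cavity equations found there is therefore not a transition of the optimum. We make no claim about the other observables considered in [8].

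### 5.2 Implications and Limitations

The proof explains why additional layers remove the single-layer transition. A single layer is evaluated at $s=1$, where $F_1$ has two tied minimizers once a Poisson layer has $c>e$. In a multiplex, the sources of the other layers force $s_\ell<1$, which breaks the tie. Inequality (5) then shows that the layers together cannot sustain a macroscopic undecided set.

Some condition on the profiles is necessary for (2) to close. Let each layer have a fraction $\lambda$ of isolated nodes, with the rest split into triples in which one node points to all three. Then
$$\varphi(s)=1-(1-\lambda)(1-s)^2.$$
For small $\lambda>0$, induction in (2) gives $a^t_\ell\le\lambda$ and $b^t_\ell\ge1-3(L-1)\lambda$ for all $t$. Peeling then leaves a positive fraction of the nodes undecided after any fixed number of rounds.

Random alignment excludes degree correlations and substantial edge overlap between layers. The bounded core is proved only for ER layers.

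### 5.3 Future Work

The main remaining cases are correlated layers and power-law layers. For a power-law layer that has a profile, the hypothesis of Theorem 1(ii) can fail near $s=0$ even though recursion (2) may still close. We do not know for which exponents it closes. The value of $n_U$ for three or more layers when (2) does not close is also left open.

## Appendix: Supplementary Materials

### A.1 Loops and Coloops in a Window

**Lemma 5 (Window Counts).** *Let a layer have profile $\varphi$, and let $0\le a\le a'\le b'\le b<1$. Among the elements with labels in $(a',b']$, the minor $M[a,b]$ has*
$$
N(b'-a')\varphi(a)+o(N)\ \text{ loops}\quad\text{and}\quad N(b'-a')(1-\varphi(b))+o(N)\ \text{ coloops}.
$$
*The loop count also holds for $b=1$ and $a<1$. The four parameters may be replaced by random variables that converge to them in probability.*

*Proof.* Let $X(s)$ count the elements outside the closure of $S(s)$. Let $Y(s)$ count the non-coloops of $M|S(s)$. Then $X$ is nonincreasing and $Y$ is nondecreasing.

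As $s$ increases, $\operatorname{rk}S(s)$ jumps by one at rate $X(s)/(1-s)$. As $s$ decreases, $|S(s)|-\operatorname{rk}S(s)$ drops by one at rate $Y(s)/s$. Both compensated counting processes are martingales of variance at most $N$. Hence, over every compact subinterval of $(0,1)$,
$$
\frac1N\int\frac{X(s)}{1-s}\,ds\to\int(1-\varphi),\qquad\frac1N\int\frac{Y(s)}{s}\,ds\to\int\varphi .
$$
Monotonicity and the continuity of $\varphi$ give
$$X(s)/N\to(1-s)(1-\varphi(s)),\qquad Y(s)/N\to s\varphi(s).$$
At $s=0$, the first limit is part of Definition 2.

The loops of $M[a,b]$ are its elements in the closure of $S(a)$. Its coloops are the coloops of $M|S(b)$ with labels above $a$. Given the layer and $S(s)$, the labels inside and outside $S(s)$ are independent and uniform on their respective intervals. The two counts follow from the law of large numbers.

Each count is monotone in each parameter. Comparison with nearby deterministic parameters gives the last assertion. ∎

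### A.2 Proof of Lemma 2

Given the layers, a history occurs exactly when each $\pi_\ell$ maps the recorded subsets of $E_\ell$ onto the recorded subsets of $V$. This is a separate condition on each $\pi_\ell$, and it does not constrain the pairing of the remaining elements. This proves (1).

We can therefore generate the history step by step. In step 1, the loops and coloops are determined on $E_\ell$. Their images are uniform disjoint subsets of $A_\ell$ of the given sizes, independently across layers. In step 2, the nodes to be deleted and contracted are determined on $V$. Their preimages are uniform disjoint subsets of the remaining elements.

Realize these preimages by deleting the remaining elements with the highest labels and contracting those with the lowest. This gives the correct law, because conditionally on the history the label order of the remaining elements stays uniform.

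Let $\alpha_\ell$ be the highest label contracted so far, or $0$ if there is none. Let $\beta_\ell$ lie just below the lowest deleted label, or equal $1$ if there is none. Deletion and contraction agree on loops and on coloops. So $\mathcal N_\ell$ is $M_\ell[\alpha_\ell,\beta_\ell]$ without the loops and coloops already removed.

We prove the numerical statements by induction on $t$. They are immediate for $t=0$. We omit the layer index where it is clear.

*Step 1.* After this step, the remaining elements are those of $M[\alpha,\beta]$ that are neither loops nor coloops. In round $0$ they are the non-loops, which matches the convention $q^0=1$. By Lemma 5, they have density $q^t-p^t$ in every subinterval of $(a^t,b^t]$.

Before the step, the density there was $q^{t-1}-p^{t-1}$. The newly removed loops account for $p^t-p^{t-1}$ of it, and the newly removed coloops for $q^{t-1}-q^t$.

Statement (3) says that the active sets of the nodes are distributed as the sets of open indices in the model of Section 3.2, with the thresholds of time $t-1$. Here we restrict to outcomes with no low index and at least two open indices. The new loops and coloops fall on uniform subsets of $A_\ell$, independently across layers. By the law of large numbers, step 1 acts on these proportions exactly as moving the thresholds to time $t$. This proves (3) for the next round.

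*Step 2.* A node surviving step 1 in layer $\ell$ is deleted there if another index has become low. It is contracted if all other indices have become high. The respective numbers are
$$
N(q^t-p^t)(b^t-b^{t+1})+o(N),\qquad N(q^t-p^t)(a^{t+1}-a^t)+o(N).
$$
The remaining elements have positive density $q^t-p^t$ throughout the window. So the new endpoints $(\alpha',\beta')$ converge to $(a^{t+1},b^{t+1})$, and (2) follows.

*Accepted nodes.* Step 1 accepts the outcomes in which all indices are high at time $t$ and at least two were open at time $t-1$. Their density is
$$
\Theta^t-\Theta^{t-1}-\sum_\ell a^t_\ell\,(q^{t-1}_\ell-q^t_\ell).
$$
Nothing is contracted in round $0$. In a later round, step 2 accepts in layer $\ell$ a number of nodes equal to $\operatorname{rk}S(\alpha')-\operatorname{rk}S(\alpha)$, less the number of coloops of $M[\alpha,\beta]$ with labels in $(\alpha,\alpha']$. In every round, their density is thus
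$$
f_\ell(a^{t+1}_\ell)-f_\ell(a^t_\ell)-(a^{t+1}_\ell-a^t_\ell)(1-q^t_\ell).
$$
Add these contributions, using $a^{t+1}_\ell(1-q^t_\ell)=\Theta^t$ and $a^t_\ell(1-q^{t-1}_\ell)=\Theta^{t-1}$. The total is
$$
\sum_\ell\bigl(f_\ell(a^{t+1}_\ell)-f_\ell(a^t_\ell)\bigr)-(L-1)(\Theta^t-\Theta^{t-1}),
$$
which proves (4). ∎

### A.3 Components in a Narrow Window

For a matroid, let $\Xi$ be the sum of $|K|^3$ over its components $K$ with $|K|\ge3$. This quantity cannot increase on passing to a minor.

**Lemma 6 (Narrow Windows).** *Fix $c>0$ and $s\in(0,1)$. There is a constant $C$ such that the following holds for an ER layer of mean degree $c$. For all fixed $a<b$ within $1/C$ of $s$, with $\varepsilon=b-a$,*
$$
\limsup_{N\to\infty}\mathbb P\bigl(\Xi(M[a,b])>\varepsilon^{5/2}N\bigr)\le C\sqrt\varepsilon.
$$

*Proof.* Constants in this proof depend only on $c$ and $s$.

Listed in label order, the heads have independent and identically distributed neighbourhoods. Extend this list indefinitely, and replace the labels by the arrival times of a Poisson process of rate $N$. Whp, the Poisson window $(a-\varepsilon,b+\varepsilon]$ contains the original window of heads.

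By monotonicity of $\Xi$ and Markov's inequality, it suffices to work in the Poisson model and to prove
$$
\mathbb E[\Xi\,\mathbf 1_{\mathcal E}]\le C\varepsilon^3N\tag{10}
$$
for some event $\mathcal E$ that holds whp.

Write $z(\sigma)=e^{-cx(\sigma)}$, so that $\varphi(\sigma)=e^{-cz(\sigma)}$. Lemma 5 and monotonicity show that, given $S(\sigma)$, a fresh head lies in its closure with probability $\varphi(\sigma)+o(1)$. This holds in either model.

**Step 1: two sets of tails.** Call a set $T$ of tails *tight for $S(\sigma)$* if it can be matched into the heads of $S(\sigma)$ whose neighbourhoods lie within $T$. A union of two tight sets is tight: use the first matching on the first set, and the second matching on the remaining tails.

A fresh head whose neighbourhood lies within a tight set $T$ belongs to the closure of $S(\sigma)$. Thus $(1-c/N)^{N-|T|}\le\varphi(\sigma)+o(1)$, which gives
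$$
|T|\le N(1-z(\sigma))+o(N).\tag{11}
$$
From now on, $T$ denotes the largest tight set for $S(b)$.

Build a second set $Z$ from the empty set, as in [16]. Add a tail whenever it is the only neighbour outside $Z$ of some head of $S(a)$. The final set $Z$ is tight for $S(a)$, so $Z\subseteq T$.

By local convergence to the Poisson tree, the probability that a given tail is added within $i$ parallel steps tends to $1-e^{-cx_i}$. Here $x_0=0$ and $x_{i+1}=a\,g(g(x_i))$, so $x_i\uparrow x(a)$. This gives a lower bound on $\mathbb E|Z|$ that matches the upper bound (11). Hence
$$|Z|=N(1-z(a))+o(N).$$
Since $z$ is Lipschitz near $s$, we may choose $\mathcal E$ so that this estimate holds and $|T\setminus Z|\le C_1\varepsilon N$.

**Step 2: the law outside $Z$.** The *trace* of a head is its set of neighbours outside $Z$. The event $Z=Z_0$ says that the heads of $S(a)$ with all neighbours in $Z_0$ generate $Z_0$, and that no head of $S(a)$ has exactly one neighbour outside $Z_0$. Conditioning on $Z$ therefore leaves three independent Poisson families unchanged:

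- *pair heads*, which belong to $S(a)$ and have trace of size two;
- *large heads*, which belong to $S(a)$ and have trace of size at least three;
- *new heads*, which have labels in $(a,b]$ and nonempty trace.

The mean number of large heads with a given trace of size $d$ is at most $N(c/N)^d$. For new heads it is at most $\varepsilon N(c/N)^d$.

The pair heads form a random multigraph on the tails outside $Z$. Its mean degree tends to
$$ac^2z(a)\varphi(a)=a\,(g\circ g)'(x(a))<a,$$
so it is uniformly subcritical. Call its connected components *blocks*.

Exploration by a subcritical branching process gives a constant $\gamma>0$ such that the expected number of blocks of size $k$ is at most $CNe^{-\gamma k}$. Given its exploration tree, a block has an extra edge with probability $O(k^2/N)$. After decreasing $\gamma$, the expected number of non-tree blocks of size $k$ is therefore at most $Ce^{-\gamma k}$. Both bounds remain valid conditionally on any other blocks, since these only remove vertices.

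**Step 3: clusters.** Form a hypergraph on $T\setminus Z$. Its edges are the nonempty traces of those heads of $S(b)$ whose neighbourhoods lie in $T$. Call its connected components *clusters*.

The neighbourhood of a circuit is tight. So every head of $S(b)$ with a neighbour outside $T$ is a coloop of $M|S(b)$. Now contract the heads of $S(a)$ whose neighbourhoods lie in $Z$. These heads can be matched onto $Z$, so contraction replaces each other neighbourhood by its trace.

The result is a direct sum of loops, coloops and one matroid for each cluster, and $M[a,b]$ is a minor of it. Hence $\Xi$ is at most the sum of $m_1^3$ over clusters with $m_1\ge3$, where $m_1$ is the number of new heads in the cluster.

Every cluster is a union of blocks. Indeed, a pair head with exactly one neighbour outside $T$ would enlarge the tight set $T$.

Suppose that a cluster has $j$ blocks, of which $j_0$ are not trees, together with $m_1$ new heads and $m_2$ large heads. Put $h=m_1+m_2$. Join each of these $h$ heads to a block once for every tail of its trace in that block. This multigraph is connected, so it has $j+h-1+y$ edges for some $y\ge0$. Counting trace sizes gives
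$$2m_2\le j-1+y.$$

A tree block has fewer pair heads than tails. In a matching that witnesses the tightness of $T$, it must therefore use a new or large head. Different blocks use different heads, so
$$j-j_0\le m_1+m_2.$$
The two inequalities give $m_2\le m_1+j_0+y$ and $j\le2(m_1+j_0)+y$. Consequently,
$$
j+h\le4w,\qquad w:=m_1+j_0+y.\tag{12}
$$

**Step 4: a first moment bound.** Fix $(j,j_0,m_1,m_2,y)$ and block sizes $k_1,\dots,k_j$, with sum $k\le C_1\varepsilon N$. We count all connected configurations of blocks and heads with these parameters.

Order the blocks and the heads, and divide by $j!\,h!$. There are at most $2^{j+h}$ ways to specify which blocks are trees and which heads are new. By the weighted spanning-tree formula for complete bipartite graphs, the incidences of a spanning tree can be chosen in
$$\Bigl(\prod_ik_i\Bigr)k^{h-1}h^{j-1}$$
ways. The other $y$ incidences can be chosen in at most $(hk)^y/y!$ ways.

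By Step 2, the expected number of configurations is at most
$$
\frac{2^{j+h}}{j!\,h!}\;N^{j-j_0}\prod_i\bigl(Ck_ie^{-\gamma k_i}\bigr)\;k^{h-1}h^{j-1}\;\frac{(hk)^y}{y!}\;\varepsilon^{m_1}N^h\Bigl(\frac cN\Bigr)^{j+h-1+y}.
$$
We use the bounds
$$
\frac{k^{h-1}}{h!}\le\Bigl(\frac2\gamma\Bigr)^{h-1}e^{\gamma k/2},\qquad\frac{h^{j-1}}{j!}\le e^h,\qquad\frac{(hkc/N)^y}{y!}\le e^h(cC_1\varepsilon)^y.
$$
Summing over the $k_i$ gives at most
$$N\,C_2^{\,j+h+y}\,\varepsilon^{m_1+y}\,N^{-j_0}.$$
For $N\ge1/\varepsilon$, this is at most $N(C_3\varepsilon)^w$ by (12).

The number of parameter choices with a given $w$ is polynomial in $w$. Multiply by $m_1^3\le w^3$ and sum over $w\ge3$. For small $\varepsilon$, this proves (10). ∎

### A.4 Proof of Theorem 3

Fix a large round $t$. Put
$$\Delta_\ell=b^t_\ell-a^t_\ell,\qquad d_\ell=q^{t-1}_\ell-p^{t-1}_\ell.$$
Both are positive and tend to zero as $t\to\infty$. We write $o_t(1)$ for quantities that tend to zero with $t$. Let $s_\ell\in(0,1)$ and $p_\ell$ be the solution of (3).

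**Step 1: the state at the start of round $t$.** Whp, the window $(a^t_\ell-\Delta_\ell,\,b^t_\ell+\Delta_\ell]$ contains $(\alpha_\ell,\beta_\ell]$. By Lemma 6, with probability at least $1-o_t(1)-o(1)$,
$$
\Xi(\mathcal N_\ell)\le(3\Delta_\ell)^{5/2}N\quad\text{for every }\ell.\tag{13}
$$
In particular, all components then have size $O(N^{1/3})$.

Let $Q_\ell$ count the ordered pairs of distinct elements that lie in a common component of $\mathcal N_\ell$. By Lemma 5, the number of elements that are neither loops nor coloops is $N\Delta_\ell(q^t_\ell-p^t_\ell)+o(N)$. This bounds the contribution of the two-element components, and (13) bounds the rest. Thus
$$
Q_\ell\le N\Delta_\ell^2\bigl(\varphi'_\ell(s_\ell)+o_t(1)\bigr).
$$
Lemma 2 also gives, for $j\ne\ell$,
$$
|A_\ell|=N\Delta_\ell d_\ell+o(N),\qquad|A_\ell\cap A_j|=Nd_\ell d_j\prod_{i\ne\ell,j}(1-p^{t-1}_i)+o(N).
$$

Define $\widetilde B_{\ell\ell}=0$ and
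$$\widetilde B_{\ell j}=\frac{|A_\ell\cap A_j|\,Q_j}{|A_j|^2}\qquad(j\ne\ell).$$
Let $D$ be the diagonal matrix with entries $d_\ell/(1-p_\ell)$. The preceding estimates give the entrywise bound
$$
\widetilde B\le(1+o_t(1))\,DBD^{-1}.
$$
By Lemma 4, for large $t$ there are constants $\lambda<1$ and $C_t$ such that every entry of $\widetilde B^k$ is at most $C_t\lambda^k$, for all $k$.

Condition on any history for which these bounds hold. Constants below may depend on $t$, but not on $N$.

**Step 2: the incidence graph.** Let $\mathcal I$ be the bipartite graph between the active nodes and the components of size at least two of all the $\mathcal N_\ell$. Each node is joined to the components that contain it.

In the final state, every core node is active in at least two layers, and no matroid has a loop or a coloop. Components only split during peeling. So the core nodes, together with the components of round $t$ containing their final components, span a subgraph of $\mathcal I$ of minimum degree at least two. It therefore suffices to bound the number of nodes in the 2-core of $\mathcal I$.

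Consider a path $v_0,K_1,v_1,\dots,K_k,v_k$ with $k\le\log^2N$, where $K_i$ belongs to layer $\ell_i$. Consecutive layers differ. Each internal node $v_i$ has at most $|A_{\ell_i}\cap A_{\ell_{i+1}}|$ choices, and each end node has at most $N$.

There are $Q_{\ell_i}$ choices for the ordered pair of elements of $K_i$ that is mapped to $(v_{i-1},v_i)$. By Lemma 2(1), all these identifications hold with probability at most
$$\prod_i\bigl(|A_{\ell_i}|-2k\bigr)^{-2}=(1+o(1))\prod_i|A_{\ell_i}|^{-2}.$$
Summing over the layers gives
$$
\mathbb E\,\#\{\text{paths through }k\text{ components}\}=O(N\lambda^k).\tag{14}
$$
The same calculation for cycles gives
$$
\mathbb E\,\#\{\text{cycles through }k\text{ components}\}\le(1+o(1))\operatorname{tr}\widetilde B^k=O(\lambda^k).\tag{15}
$$
By (14), whp there is no path through $\lfloor\log^2N\rfloor$ components.

**Step 3: no two cycles are connected.** A connected graph with two independent cycles contains a path together with two further edges between vertices of that path.

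By (14), the expected total number of short paths in $\mathcal I$ is $O(N)$. This includes paths that end at components, since each end node has at most $L$ extensions. For each path, the two further edges can be specified in $O(\log^8N)$ ways.

Expose the bijections along the path. A further edge from a specified node to a specified component $K$ then has conditional probability $O(|K|/N)=O(N^{-2/3})$. The same bound holds for the second edge, given the first. The expected number of these configurations is therefore $O(N^{-1/3}\log^8N)=o(1)$.

So whp the 2-core of $\mathcal I$ is a disjoint union of cycles, each through at most $\log^2N$ components. By (15), the expected number of nodes on such cycles is $O(\sum_kk\lambda^k)=O(1)$.

Applying Markov's inequality and removing the conditioning, we obtain
$$
\limsup_{N\to\infty}\mathbb P\bigl(|\mathrm{core}|>R\bigr)\le o_t(1)+\frac{C'_t}{R}.
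$$
Let $R\to\infty$ and then $t\to\infty$. ∎
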